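# Limits to the global convergence of preconditioned timestepping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero of $f:\mathbb R^n\to\mathbb R^n$ may be sought by integrating $\dot x=M(x)f(x)$. Kramer and Mattheij proved local convergence when $Mf'$ has a negative logarithmic norm. This paper examines how far their result extends to all starting points, assuming that $\sup\|f'\|\cdot\sup\|(f')^{-1}\|\le\kappa$ and that $\|I+Mf'\|\le\varepsilon<1$ everywhere.

For arbitrary $M$ and $n\ge2$, the threshold for global convergence is exactly $\varepsilon=2\kappa/(1+\kappa^2)$. If $-M^{-1}$ is the Jacobian of a diffeomorphism, every $\varepsilon<1$ suffices in the plane, but for $n\ge3$ the threshold is again of order $1/\kappa$. For $n\ge3$, convergence can fail for every $\varepsilon>0$ even if one of $-M^{-1}$ and $f'$ is also the Hessian of a uniformly convex function; here we need $\kappa$ of order $\varepsilon^{-8}$. In each example the mixed Euler method fails on an open set of starting points whenever its stepsizes are small enough.

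## §1 Introduction

Many methods for a nonlinear system

$$f(x^*)=0,\qquad f:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

can be read as discretizations of an initial value problem

$$\dot x=M(x)f(x),\qquad x(0)=x_0 . \tag{1.2}$$

With $J=f'$, the preconditioner $M=-J^{-1}$ gives Davidenko's equation, the continuous form of Newton's method. Kramer and Mattheij [10] allow other preconditioners, and integrate (1.2) by the mixed Euler method

$$x_{i+1}=x_i+h_iM(x_i)f(x_{i+1}). \tag{1.3}$$

Their analysis rests on the logarithmic norm $\mu[A]=\max_{\|v\|=1}\langle Av,v\rangle$. Suppose that $\mu[MJ]\le-\alpha<0$, $\|M\|\le C_M$ and $\|f''\|\le C''$ on a ball around $x^*$. Then (1.2) converges from the points of that ball with $\|x_0-x^*\|<\alpha/(C''C_M)$, see [10, Property 2.5]. In their examples the true convergence domain is much larger.

We ask whether the restriction on $x_0$ can be dropped when the problem is regular everywhere and the preconditioner is accurate everywhere:

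$$\sup_x\|J(x)\|\cdot\sup_x\|J^{-1}(x)\|\le\kappa, \tag{1.4}$$

$$\sup_x\|I+M(x)J(x)\|\le\varepsilon<1 . \tag{1.5}$$

The hypotheses of [10, Property 2.5] then hold on every ball, with $\alpha=1-\varepsilon$ and a fixed $C_M$.

The restriction can be dropped for $M=-J^{-1}$, and also for constant $M$ (cf. [10, Property 2.11]). Both choices have the form

$$M(x)=-g'(x)^{-1},\qquad g\text{ a diffeomorphism of }\mathbb R^n . \tag{1.6}$$

We call such a preconditioner *integrable*. It arises when $J$ is replaced by the Jacobian of a simpler model $g$, and it turns (1.2) into the false transient $\frac{d}{dt}g(x)=-f(x)$. We also consider the case where $f$ or $g$ is a *convex gradient*, by which we mean the gradient of a function whose Hessian lies between two positive multiples of $I$.

Table 1.1 lists the results. In it (1.4) and (1.5) are assumed, $0<\varepsilon<1$, and $C$ is an absolute constant.

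| class | convergence from every $x_0$ | counterexample |
|---|---|---|
| arbitrary $M$, $n\ge2$ | $\varepsilon<2\kappa/(1+\kappa^2)$ | $\varepsilon>2\kappa/(1+\kappa^2)$ |
| integrable $M$, $n=2$ | always | none |
| integrable $M$, $n\ge3$ | $\varepsilon<2\kappa/(1+\kappa^2)$ | $\varepsilon\ge C/\kappa$ |
| integrable $M$, $f$ or $g$ a convex gradient, $n\ge3$ | $\varepsilon\le\frac12\kappa^{-1/2}$ | $\varepsilon\ge C\kappa^{-1/8}$ |

*Table 1.1*

Our contribution is the last column. The middle column follows from standard Lyapunov arguments and, in the second row, from the planar Markus–Yamabe theorem. We do not determine the exact exponent in the last row.

Global convergence of approximate Newton methods is usually proved under a residual condition $\|f+JMf\|\le\theta\|f\|$ with $\theta<1$, see [1], [14]. Conditions like (1.5), with the factors in the other order, are invariant under linear transformations of the equations and are familiar from the local theory, cf. [15]. Passing from (1.5) to the residual condition costs a factor $\kappa$. The first and third rows show that this loss cannot be avoided.

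Integrable preconditioners lead to the Markus–Yamabe problem: if all Jacobians of a vector field have their eigenvalues in the open left half plane, does a rest point attract every solution? The answer is yes in the plane [6], [8], [9]. There are counterexamples with a periodic solution for $n\ge4$ [2] and with an unbounded solution for $n\ge3$ [5]. Recently Castañeda and Rebollo-Perdomo [4] found one with an attracting periodic solution for $n=3$, answering a question in [7]. We therefore claim no novelty for that phenomenon. These results concern eigenvalues. Condition (1.5) asks for more: a single global diffeomorphism whose derivative conjugates the Jacobian, at every point, to within $\varepsilon$ of $-I$.

In §2 we treat arbitrary preconditioners and the planar case. The three-dimensional example is built in §3, and its versions with convex gradients in §4. In §5 we carry the examples over to the method (1.3).

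## §2 Global convergence of the initial value problem

All norms are Euclidean. We assume $f,g\in C^2$ and $M\in C^1$; all our examples are $C^\infty$.

We repeatedly use Hadamard's theorem [13, 5.3.10]: a $C^1$ map of $\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism onto $\mathbb R^n$. Under (1.4), $f$ thus has exactly one zero, and

$$\|x-x^*\|\le\sup\|J^{-1}\|\cdot\|f(x)\| . \tag{2.1}$$

Write $E=I+MJ$, so that $M=(E-I)J^{-1}$. Under (1.4) and (1.5) both $M$ and $M^{-1}$ are bounded.

**2.2 Property**
*If (1.4) and (1.5) hold with $\varepsilon<2\kappa/(1+\kappa^2)$, then every solution of (1.2) converges to $x^*$.*

**Proof**
The matrix $JJ^T$ has condition number at most $\kappa^2$, so Kantorovich's inequality gives $\|J^Tf\|\,\|J^{-1}f\|\le\frac12(\kappa+\kappa^{-1})\|f\|^2$. Hence

$$\tfrac12\tfrac{d}{dt}\|f\|^2=-\|f\|^2+\langle J^Tf,EJ^{-1}f\rangle\le-\Big(1-\varepsilon\,\frac{1+\kappa^2}{2\kappa}\Big)\|f\|^2 .$$

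By (2.1) the solution exists for all $t\ge0$ and tends to $x^*$. □

If $M$ is integrable, the substitution $z=g(x)$ transforms (1.2) into

$$\dot z=-f(g^{-1}(z)). \tag{2.3}$$

**2.4 Property**
*Let $n=2$, let $M$ be integrable and let $f(x^*)=0$. If $\mu[M(x)J(x)]<0$ for all $x$, then every solution of (1.2) converges to $x^*$.*

**Proof**
The right hand side of (2.3) has Jacobian $JM$. This is similar to $MJ$, so its eigenvalues have negative real parts. By [6], [8], [9], a rest point of a $C^1$ vector field on $\mathbb R^2$ with this property at every point attracts all solutions. Hence $z(t)\to g(x^*)$. □

To describe a failure of convergence that survives perturbation and discretization, we use the following notion.

**2.5 Definition**
Let $W$ be a smooth function on an open set $U$. The set $N=\{x\in U: W(x)\le0\}$ is a *trap* for $\dot x=V(x)$ if

- $N$ is compact and has nonempty interior,
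- $V$ has no zero in $N$,
- $\langle\nabla W,V\rangle<0$ wherever $W=0$.

By compactness there is then a constant $c>0$ such that

$$\langle\nabla W,V\rangle\le-c\quad\text{wherever }-c\le W\le0 . \tag{2.6}$$

**Remarks**

1. A solution that starts in a trap remains there. For (1.2) it therefore stays at a positive distance from $x^*$.

2. A trap for $V$ is a trap for every field that is uniformly close enough to $V$ on $N$. Smooth changes of variables take traps to traps.

3. It suffices to give each example in the lowest dimension. We can add unknowns $x'$, with new components $\sigma x'$ for $f$ and $g$ and a new block $-\sigma^{-1}I$ for $M$, where $\sigma=\sup\|J\|$. Then $\dot x'=-x'$. Conditions (1.4)–(1.6) are preserved, and so is the property of being a convex gradient. By (2.6), the function $\zeta(W(x))+\|x'\|^2$ defines a trap for the enlarged system, if $\zeta$ is smooth, nondecreasing, constant on $(-\infty,-c]$ and equal to the identity on $[-c/2,\infty)$.

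We now show that the constant in Property 2.2 is best possible. The same example shows that Property 2.4 needs integrability.

**2.7 Theorem**
*Let $n\ge2$, $\kappa>1$ and $2\kappa/(1+\kappa^2)<\varepsilon<1$. There are smooth $f$ and $M$ satisfying (1.4) and (1.5) for which (1.2) has a trap.*

**Proof**
Let $n=2$ and identify $\mathbb R^2$ with $\mathbb C$. For $\kappa_0\in(1,\kappa)$ put

$$a=\tfrac12(\kappa_0+\kappa_0^{-1}),\qquad b=\tfrac12(\kappa_0-\kappa_0^{-1}),$$

so that $a^2=1+b^2$. Fix $\kappa_0$ so close to $\kappa$ that $a\varepsilon>1$. Choose a smooth $\beta:\mathbb R\to[0,1]$ with compact support, $\beta(0)=1$ and $\exp((a-1)\int\beta)\le\kappa/\kappa_0$. Define

$$f(x)=x\exp\Big((a-1+\mathrm ib)\int_{-\infty}^{\log|x|}\beta(s)\,ds\Big).$$

Near the origin $f(x)=x$. For $x\ne0$ and $v\in\mathbb C$, writing $\beta$ for $\beta(\log|x|)$, we have

$$J(x)(xv)=f(x)\,B_\beta v,\qquad B_\beta=\begin{pmatrix}1+\beta(a-1)&0\\ \beta b&1\end{pmatrix}.$$

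The matrix $B_1$ has determinant $a$ and squared Frobenius norm $2a^2$. Its singular values are therefore $\sqrt{a\kappa_0}\ge1$ and $\sqrt{a/\kappa_0}\le1$. Moreover

$$B_\beta=(1-\beta)I+\beta B_1,\qquad B_\beta^{-1}=(1-\tilde\beta)I+\tilde\beta B_1^{-1},\qquad \tilde\beta=\frac{a\beta}{1+\beta(a-1)}\in[0,1].$$

So $\|B_\beta\|\le\sqrt{a\kappa_0}$ and $\|B_\beta^{-1}\|\le\sqrt{\kappa_0/a}$. Since $1\le|f(x)/x|\le\kappa/\kappa_0$, condition (1.4) follows.

Let $\vartheta=\arcsin\varepsilon$ and $\gamma=e^{-\mathrm i\vartheta}\cos\vartheta$, and take $M=-\gamma J^{-1}$. Then $\|I+MJ\|=|1-\gamma|=\varepsilon$. Equation (1.2) reads

$$\dot x=-\gamma x\,\frac{1-\mathrm i\beta b}{1+\beta(a-1)},\qquad\text{so}\qquad \frac{d}{dt}\log|x|=\cos\vartheta\;\frac{\beta b\sin\vartheta-\cos\vartheta}{1+\beta(a-1)} .$$

At $|x|=1$ this is positive, because $(1+b^2)\sin^2\vartheta=a^2\varepsilon^2>1$. At $|x|=R$ with $R$ large it is negative, because $\beta=0$ there. So the annulus $1\le|x|\le R$ is a trap, with $W=(|x|^2-1)(|x|^2-R^2)$. □

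## §3 A false transient with a periodic solution

We first construct the transformed equation (2.3), and then the model $g$.

The solutions of $\dot z=-z$ move inwards along rays. Near each of three skew lines we add a push parallel to that line. Seen from the origin, each line passes behind the next, so a solution can be handed from line to line indefinitely.

Let $P(z_1,z_2,z_3)=(z_3,z_1,z_2)$. This map cyclically permutes the unit vectors $e_i$ and the lines

$$\ell_1=\{(t,1,2)\},\qquad \ell_2=\{(2,t,1)\},\qquad \ell_3=\{(1,2,t)\}\qquad(t\in\mathbb R).$$

The distance $d_i(z)$ from $z$ to $\ell_i$ does not depend on $z_i$. With $r(t)=\sqrt{1+t^2}/20$, define a tube and a wider conical region around $\ell_i$:

$$T_i=\{z: d_i(z)<1/20\}\ \subset\ K_i=\{z: d_i(z)\le2r(z_i)\}.$$

The closed sets $K_i$ are pairwise disjoint. Indeed, suppose that $z\in K_1\cap K_2$ and let $m=\max(|z_1|,|z_2|)$. Each of $|z_2-1|$, $|z_3-2|$, $|z_1-2|$, $|z_3-1|$ is at most $(1+m)/10$. Thus $m\le2+(1+m)/10$, i.e. $m\le7/3$. But then $z_3$ is within $1/3$ of both 1 and 2, which is impossible. The other pairs follow by symmetry.

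Choose smooth functions $a$ and $b$, supported near $1/2$ and $2$ respectively, with

$$a=1\text{ near }1/2,\qquad\int b(s)s^{-2}\,ds=7/4 .$$

Take the supports so small that $\chi_1(z)=a(z_2/z_3)\,b(z_3)$ has its support in $T_1$. Put $\chi_{i+1}=\chi_i\circ P^{-1}$ and

$$H(z)=\sum_{i=1}^3\chi_i(z)e_i .$$

Then $H(Pz)=PH(z)$. The supports of the $\chi_i$ are disjoint and $\chi_i$ does not depend on $z_i$. Hence, for an absolute constant $A\ge1$,

$$H'(z)^2=0,\qquad H(z+H(z))=H(z),\qquad\|H'(z)\|\le A . \tag{3.1}$$

Consider

$$\dot z=-z+H(z). \tag{3.2}$$

**3.3 Lemma**
*Equation (3.2) has a nonconstant, exponentially attracting periodic orbit, and it has a trap.*

**Proof**
Let $\varphi_t$ denote the flow, and let $w$ be close to $p=(3/4,3/2,3)$. For $0\le t\le\log2$ solve $\dot z=-z+\chi_1(z)e_1$ with $z(0)=w$. Then $z_2=e^{-t}w_2<7/4$ and $z_3=e^{-t}w_3>5/4$. So this solution avoids $T_3$ and $T_2$, and it also solves (3.2). Since $a(z_2/z_3)=1$ along it,

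$$2z_1(\log2)-w_1=\int_0^{\log2}e^tb(e^{-t}w_3)\,dt=w_3\int_{w_3/2}^{w_3}b(s)s^{-2}\,ds=\tfrac74w_3 .$$

Consequently

$$\varphi_{\log2}(w)=PLw,\qquad Lw:=\tfrac12\big(w_2,\ w_3,\ w_1+\tfrac74w_3\big).$$

We have $Lp=p$, and $P$ commutes with the flow. Hence $\varphi_{3\log2}=P^3L^3=L^3$ near $p$. The orbit $\Gamma$ of $p$ is therefore periodic, and it is nonconstant because $Pp\ne p$.

The characteristic polynomial of $2L$ is

$$s^3-\tfrac74s^2-1=(s-2)\big(s^2+\tfrac14s+\tfrac12\big).$$

The quadratic factor has complex roots of modulus $2^{-1/2}$. So the two nontrivial Floquet multipliers of $\Gamma$ have modulus $2^{-9/2}$, and $\Gamma$ is exponentially attracting.

Let $\delta(z)$ be the distance from $z$ to $\Gamma$. There is a $T>0$ such that $\delta(\varphi_Tz)\le\frac12\delta(z)$ near $\Gamma$. The function

$$W_0(z)=\int_0^T\delta(\varphi_tz)^2\,dt$$

is smooth near $\Gamma$ and vanishes only on $\Gamma$. Its derivative along the flow is $\delta(\varphi_Tz)^2-\delta(z)^2\le-\frac34\delta(z)^2$. So $W=W_0-c_0$, on a small neighbourhood of $\Gamma$, defines a trap when $c_0>0$ is small enough. □

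The derivative $H'$ is not small. It becomes small if we measure it in coordinates that compress each tube along its own axis. The regions $K_i$ leave enough room to do this for all three tubes at once, with a distortion no larger in order than the compression itself.

**3.4 Theorem**
*There is an absolute constant $C$ with the following property. For $n\ge3$ and $0<\varepsilon<1$ there are a smooth $f$ and a smooth integrable $M$ such that*

(i) *(1.5) holds, and (1.4) holds with $\kappa=C/\varepsilon$;*

(ii) *$(I+MJ)^2=0$, so that all eigenvalues of $M(x)J(x)$ equal $-1$;*

(iii) *(1.2) has a nonconstant attracting periodic orbit and a trap.*

**Proof**
Let $n=3$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put

$$q_i(z)=\int_0^{z_i}\omega\big(d_i(z)/r(t)\big)\,dt .$$

This function is smooth, since the integrand is constant near $\ell_i$. It satisfies

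$$q_i=z_i\ \text{ on }T_i,\qquad q_i=0\ \text{ outside }K_i,\qquad0\le\partial_iq_i\le1 .$$

In a derivative perpendicular to $e_i$, only those $t$ contribute for which $d_i/2\le r(t)\le d_i$. For these we have $|t|\le20d_i$ and $1/r(t)\le2/d_i$. Such a derivative is therefore at most $40\sup|\omega'|$. Hence $\|\nabla q_i\|\le Q$ for an absolute constant $Q$.

Let $\eta=\varepsilon/A$ and define

$$u(z)=z-(1-\eta)\sum_{i=1}^3q_i(z)e_i .$$

Outside the sets $K_i$ we have $u'=I$. On $K_i$,

$$u'=I-(1-\eta)e_i\nabla q_i^T,\qquad(u')^{-1}=I+\frac{(1-\eta)e_i\nabla q_i^T}{1-(1-\eta)\partial_iq_i},$$

and the denominator is at least $\eta$. Thus

$$\|u'\|\le1+Q,\qquad\|(u')^{-1}\|\le(1+Q)/\eta , \tag{3.5}$$

and $u$ is a diffeomorphism. Now set

$$g=u^{-1},\qquad f=g-H\circ g,\qquad M=-(g')^{-1}.$$

With $u'$ and $H'$ evaluated at $z=g(x)$, (3.1) gives

$$M=-u',\qquad J=(I-H')(u')^{-1},\qquad J^{-1}=u'(I+H').$$

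By (3.5), condition (1.4) holds with $\kappa=C/\varepsilon$, where $C=A(1+A)^2(1+Q)^2$.

Next, $I+MJ=u'H'(u')^{-1}$. This vanishes outside the tubes. On $T_i$ we have $H'=e_i\nabla\chi_i^T$ with $\nabla\chi_i\perp e_i$, while $u'$ multiplies $e_i$ by $\eta$ and fixes the other two unit vectors. So everywhere

$$I+M(x)J(x)=\eta\,H'(g(x)). \tag{3.6}$$

Together with (3.1) this proves (i) and (ii). Finally, (2.3) is exactly (3.2), so (iii) follows from Lemma 3.3. □

**Remarks**

1. For every $\varepsilon$ this flow is smoothly conjugate to (3.2). The period and the multipliers of the unwanted orbit do not change as $\varepsilon\to0$. For each of these maps $f$, Davidenko's equation converges from every point.

2. With the factors in the other order we get $I+JM=H'$. So (3.6) displays the loss of order $\kappa$ between (1.5) and the residual condition.

## §4 Symmetric preconditioners and convex problems

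If $g$ is a convex gradient, then $M$ is symmetric negative definite and (1.2) is a continuous form of mirror descent, cf. [12]. If $f$ is a convex gradient, then (1.1) is a convex minimization problem. The usual Lyapunov functions for these two situations give the following.

**4.1 Property**
*Assume (1.4)–(1.6). Every solution of (1.2) converges to $x^*$ if*

(i) *both $f$ and $g$ are convex gradients, or*

(ii) *one of them is a convex gradient and $\varepsilon\le\frac12\kappa^{-1/2}$.*

**Proof**
A symmetric positive definite matrix $B$ satisfies $\|Bv\|\,\|v\|\le\sqrt{\operatorname{cond}B}\,\langle Bv,v\rangle$.

Let $f=\nabla\phi$. Then $\frac{d}{dt}\phi=\langle f,Mf\rangle$. In case (i) this is negative for $x\ne x^*$, because $M$ is negative definite. In case (ii) it equals

$$-\langle f,J^{-1}f\rangle+\langle f,EJ^{-1}f\rangle\le-\tfrac12\langle f,J^{-1}f\rangle .$$

Now let $g=\nabla\psi$ in case (ii). Since $J=g'(I-E)$ and $\varepsilon\le\frac12$, we have $\operatorname{cond}g'\le3\kappa$. Therefore $\langle Jv,v\rangle\ge(1-\sqrt3/2)\langle g'v,v\rangle$, and so $\langle f(x),x-x^*\rangle>0$ for $x\neq x^*$. The Bregman distance $\psi(x^*)-\psi(x)-\langle g(x),x^*-x\rangle$ has time derivative $-\langle f(x),x-x^*\rangle$.

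In each case we have a strict Lyapunov function with bounded sublevel sets. □

One might hope that, with one convex gradient, a sufficiently small fixed $\varepsilon$ would serve for all $\kappa$. This is false.

**4.2 Theorem**
*There is an absolute constant $C$ with the following property. For $n\ge3$ and $0<\varepsilon<1$ there are smooth $f$, $g$ and $M$ satisfying (1.4)–(1.6) with $\kappa=C\varepsilon^{-8}$, for which (1.2) has a trap. They can be chosen such that*

**a** *$g$ is a convex gradient,*

*and they can also be chosen such that*

**b** *$f$ is a convex gradient.*

The proof approximates (3.2) uniformly. A diagonal scaling makes the entries of $H'$ above the diagonal small, but it enlarges those below. We obtain the latter as mean values of products of two fast oscillations, one in a Hessian and one in a small relative error. Producing a prescribed mean from such products is an idea that goes back to Nash [11]. The widely separated weights are suggested by the way triangular maps arise as limits of convex gradients in [3]. No result of either paper is needed.

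**Proof**
Let $n=3$ and put

$$\eta=\frac{\varepsilon}{120A},\qquad S=\operatorname{diag}(\eta,\eta^2,\eta^3).$$

A large frequency $\lambda$ will be chosen last. All terms $O(1/\lambda)$ are uniform on $\mathbb R^3$, with constants that may depend on $\eta$. We first work in the variable $y=Sx$. For $1\le j<i\le3$ let

$$\xi_{ij}=e_j+\eta e_i,\qquad\theta_{ij}=\lambda\langle\xi_{ij},y\rangle .$$

*Step 1: a convex function.* Choose smooth functions $\rho_i$ with values in $[0,1/8]$, independent of $y_i$, supported in $T_i$, and equal to $1/8$ on the support of $\chi_i$. Define

$$\psi(y)=\tfrac12\|Sy\|^2-\lambda^{-2}\sum_{j<i}\eta^{2i-2}\rho_i(y)\cos\theta_{ij}.$$

Then $\nabla\psi=S^2y+O(1/\lambda)$ and $\psi''=G+O(1/\lambda)$, where

$$G=S^2+\sum_{j<i}\eta^{2i-2}\rho_i\cos\theta_{ij}\;\xi_{ij}\xi_{ij}^T .$$

The tubes are disjoint, so at most two terms of this sum are nonzero at any point. Also $\eta^{2i-2}\|S^{-1}\xi_{ij}\|^2=\eta^{2(i-j-1)}+1\le2$. Hence

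$$\|S^{-1}GS^{-1}-I\|\le\tfrac12 . \tag{4.3}$$

*Step 2: a perturbation of its gradient.* Let $j<i$. On the support of $\chi_i$, the $j$th column of $G$ depends on one phase only:

$$Ge_j=c_{ij}(\theta_{ij}),\qquad c_{ij}(\theta):=\eta^{2j}e_j+\tfrac18\eta^{2i-2}\cos\theta\;\xi_{ij}.$$

Put

$$\gamma_{ij}(\theta)=\eta\big(16\cos\theta-\eta^{2(i-j-1)}\big),\qquad\text{so that }|\gamma_{ij}|\le17\eta .$$

The mean of $\gamma_{ij}c_{ij}$ over a period is $\eta^{2i-1}(\xi_{ij}-e_j)=\eta^{2i}e_i$. So there is a smooth $2\pi$-periodic vector function $R_{ij}$ with

$$R_{ij}'=\gamma_{ij}c_{ij}-\eta^{2i}e_i .$$

Define

$$k(y)=S^2H(y)+\lambda^{-1}\sum_{j<i}\partial_j\chi_i(y)\,R_{ij}(\theta_{ij}).$$

Clearly $k=S^2H+O(1/\lambda)$. Now fix $i$. On the support of $\chi_i$, with sums taken over $j$ only,

$$k'=\eta^{2i}e_i\nabla\chi_i^T+\sum_{j<i}\partial_j\chi_i\,\big(\gamma_{ij}(\theta_{ij})Ge_j-\eta^{2i}e_i\big)\xi_{ij}^T+O(1/\lambda).$$

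We write this as

$$k'=GX+O(1/\lambda),\qquad X=\sum_{j<i}\partial_j\chi_i\,\gamma_{ij}(\theta_{ij})\,e_j\xi_{ij}^T+mv^T, \tag{4.4}$$

where $m=\eta^{2i}G^{-1}e_i$ and, because $\partial_i\chi_i=0$,

$$v=\nabla\chi_i-\sum_{j<i}\partial_j\chi_i\,\xi_{ij}=\sum_{j>i}\partial_j\chi_i\,e_j-\eta\sum_{j<i}\partial_j\chi_i\,e_i .$$

Outside the three supports $k$ vanishes, and there we put $X=0$.

*Step 3: the perturbation is relatively small after scaling.* We claim that

$$\|S^{-1}XS\|\le54A\eta . \tag{4.5}$$

We have $|\partial_j\chi_i|\le A$ and $\|S^{-1}e_j\|\,\|S\xi_{ij}\|\le\sqrt2$. So each of the at most two terms of the sum in (4.4) contributes at most $25A\eta$.

For the remaining term, the last expression for $v$ gives $\|Sv\|\le2A\eta^{i+1}$. By (4.3),

$$\|Sm\|=\eta^{2i}\,\|(S^{-1}GS^{-1})^{-1}S^{-1}e_i\|\le2\eta^i .$$

On $T_i$ the matrix $G$ maps the span of $e_1,\dots,e_i$ onto itself, so $m$ lies in this span. Therefore $\|S^{-1}m\|\le\eta^{-2i}\|Sm\|\le2\eta^{-i}$. The term $mv^T$ thus contributes at most $4A\eta$, which proves (4.5).

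*Step 4: the maps $f$ and $g$.* Put

$$g_0(x)=S\nabla\psi(Sx),\qquad g_\pm(x)=g_0(x)\pm Sk(Sx).$$

The map $g_0$ is the gradient of $x\mapsto\psi(Sx)$. For large $\lambda$, (4.3) gives $\frac13S^4\le g_0'\le2S^4$ in the sense of quadratic forms. So $g_0$ is a convex gradient, and it satisfies (1.4) with constant $6\eta^{-8}$.

By (4.4) and (4.5), for large $\lambda$,

$$\|(g_0')^{-1}g_\pm'-I\|=\|S^{-1}(\psi'')^{-1}k'S\|\le60A\eta=\varepsilon/2 .$$

It follows that $\|(g_\pm')^{-1}g_0'-I\|\le\varepsilon$, and that $g_\pm$ satisfy (1.4) with constant $18\eta^{-8}$. All three maps are diffeomorphisms. Take

$$\textbf{a}\quad g=g_0,\ \ f=g_-;\qquad\qquad\textbf{b}\quad f=g_0,\ \ g=g_+ .$$

With $M=-(g')^{-1}$, conditions (1.4)–(1.6) hold in both cases, for $\kappa=18(120A)^8\varepsilon^{-8}$.

*Step 5: the trap.* With $y=Sx$ we have

$$S^{-3}g_0(x)=y+O(1/\lambda),\qquad S^{-3}g_\pm(x)=y\pm H(y)+O(1/\lambda).$$

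Use the coordinate $z=S^{-3}g(x)$, in which (1.2) becomes $\dot z=-S^{-3}f(x)$.

In case **a** we have $z=y+O(1/\lambda)$ and $\dot z=-y+H(y)+O(1/\lambda)$. In case **b** we have $z=y+H(y)+O(1/\lambda)$ and $\dot z=-y+O(1/\lambda)$. In both cases (3.1) gives $H(z)=H(y)+O(1/\lambda)$, and hence

$$\dot z=-z+H(z)+O(1/\lambda).$$

For large $\lambda$ the trap of Lemma 3.3 is a trap for this equation, and its preimage is a trap for (1.2). □

## §5 Behaviour of the integration method

It remains to see what the examples mean for the mixed Euler method.

**5.1 Theorem**
*Assume (1.4) and (1.5).*

**a** *Let $N$ be a trap for (1.2). There is an $h_*>0$ such that, for every $x_0\in N$ and all stepsizes $0<h_i\le h_*$, (1.3) defines a unique sequence, and this sequence stays in $N$.*

**b** *Let $B=\sup\|M^{-1}\|\cdot\sup\|J^{-1}\|$. If all $h_i\ge3B$, then for every $x_0$, (1.3) defines a unique sequence, and $\|x_{i+1}-x^*\|\le\frac12\|x_i-x^*\|$.*

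**Proof**
**a** If $h_i\sup\|M\|\sup\|J\|\le\frac12$, the right hand side of (1.3) is a contraction of $\mathbb R^n$ as a function of $x_{i+1}$. With $V=Mf$, its fixed point satisfies

$$x_{i+1}=x_i+h_iV(x_i)+O(h_i^2), \tag{5.2}$$

uniformly for $x_i\in N$. For small $h_i$ the segment from $x_i$ to $x_{i+1}$ lies in a fixed compact subset of $U$, and

$$W(x_{i+1})=W(x_i)+h_i\langle\nabla W(x_i),V(x_i)\rangle+O(h_i^2).$$

If $W(x_i)\ge-c$, this is at most $-ch_i+O(h_i^2)$ by (2.6). Otherwise it is at most $-c+O(h_i)$. In both cases $x_{i+1}\in N$, provided $h_*$ is small enough.

**b** Equation (1.3) says that $x_{i+1}$ is a fixed point of

$$x\mapsto f^{-1}\big(h_i^{-1}M(x_i)^{-1}(x-x_i)\big).$$

This map has Lipschitz constant at most $B/h_i\le\frac13$, so the fixed point exists and is unique. The map sends $x_i$ to $x^*$, so

$$\|x_{i+1}-x^*\|\le\tfrac13\|x_{i+1}-x_i\|\le\tfrac13\|x_{i+1}-x^*\|+\tfrac13\|x_i-x^*\| .\qquad\square$$

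**Remarks**

1. Part **a** applies to the examples of Theorems 2.7, 3.4 and 4.2. The invariance of $N$ uses only (5.2), so it holds for every one-step method with that expansion.

2. In these examples there is an open set of starting points from which mixed Euler converges with large steps, while the initial value problem does not converge. So the inference from discrete to continuous convergence in [10, Theorem 3.10b] cannot be extended to arbitrary starting points.

3. Part **b** assumes that (1.3) is solved exactly. For large $h_i$ that equation is close to (1.1) itself, so this part does not offer a cheap remedy.

## Conclusion

Under (1.4) and (1.5), the local convergence result of [10] becomes global when $\varepsilon<2\kappa/(1+\kappa^2)$. For arbitrary preconditioners and $n\ge2$ this constant cannot be raised. Deriving the preconditioner from a model $g$ removes the restriction in the plane, but from dimension three on it gains at most a constant factor. In those dimensions, even when one of $f$ and $g$ is a convex gradient, $\varepsilon$ must decrease like a power of $\kappa$ to guarantee convergence. We have placed the exponent between $1/8$ and $1/2$, and its exact value remains open.
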